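\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\sfd}{\mathsf{d}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}

\title{Sparse Navigable Graphs Beyond Set Cover:\\ Exact Thresholds and a Ratio Independent of $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khanna, Padaki and Waingarten showed that the sparsest $\alpha$-navigable graph on an $n$-point metric can be approximated within $\ln n+1$, and that a ratio of $c\ln n$ is NP-hard for some $c>0$. Chen and Zhang reached essentially the same ratio in near-quadratic time. They also showed that logarithmic hardness persists when the output is compared with the sparsest $\beta$-navigable graph, for any $\beta<2\alpha$.

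We determine the approximation threshold for all $1\le\alpha\le\beta<2\alpha$, under both the maximum-degree and the average-degree objective. It equals $\tau\ln n$, where $\tau$ is an explicit step function of $(\alpha,\beta)$ with values $\frac12,\frac23,\frac34,\ldots$ and $1$. The steps of the two objectives lie in different places. The threshold is attained in $\Ot(n^2)$ time, and every smaller constant is NP-hard.

The same method improves the ratio for the original problem, where $\beta=\alpha$. On every metric, and for all but a small fraction of the values $\alpha$ in a fixed interval above $1$, we approximate the optimal maximum degree $K$ within $O(\log K\log\log K)$, independently of $n$, in $\Ot(n^2)$ time. Finally, at $\beta=2\alpha$ we give a deterministic $(1+\eps)$-approximation in $\Ot(n^2/\eps)$ time.
\end{abstract}

\section{Introduction}

A graph-based index for nearest neighbor search stores a directed graph on the dataset and answers a query by walking greedily towards it. The number of edges determines the space, and the out-degree determines the cost of a step. Indyk and Xu~\cite{IX23} proved that, for $\alpha>1$, the following property makes the walk converge quickly to a $(\frac{\alpha+1}{\alpha-1}+\eps)$-approximate nearest neighbor.

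\begin{definition}[$\alpha$-Navigability~\cite{IX23,KPW26}]
Let $(P,\sfd)$ be a finite metric and $\alpha\ge1$. A point $u$ \emph{$\alpha$-covers $t$ from $s$} if $\sfd(u,t)<\sfd(s,t)/\alpha$. A directed graph on $P$ is \emph{$\alpha$-navigable} if, whenever $s\ne t$, some out-neighbor of $s$ $\alpha$-covers $t$ from $s$.
\end{definition}

\paragraph{Navigability and Set Cover~\cite{KPW26,CDF26a}.}
Choosing the out-neighbors of one source $s$ is an instance of Set Cover. From this, Khanna, Padaki and Waingarten~\cite[Theorem 2]{KPW26} obtained a $(\ln n+1)$-approximation to the sparsest $\alpha$-navigable graph in $O(n^3)$ time. By a reduction in the other direction, they showed that a ratio of $c\ln n$ is NP-hard at $\alpha=1$, for a small constant $c$. Independently, Conway et al.~\cite{CDF26a} proved hardness of about $\frac13\ln n$ on Euclidean inputs, and gave an $O(\log n)$-approximation for $\alpha=1$ in $\Ot(n^2)$ time. Chen and Zhang~\cite{CZ26b} then achieved $\Ot(n^2)$ time for every $\alpha$, and outlined a refinement with ratio $(1+\eps)(\ln n+1)$.

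\paragraph{Bicriteria Approximation.}
An $(\alpha,\beta)$-bicriteria algorithm~\cite{KPW26} outputs an $\alpha$-navigable graph and is measured against the sparsest $\beta$-navigable graph, where $\beta\ge\alpha$. This slack has been used to speed up $O(\log n)$-approximations~\cite{KPW26,CDF26b,CZ26a}. Chen and Zhang~\cite{CZ26a} observed that the cubic-time version of DiskANN has ratio $1$ at $\beta=2\alpha$. They also proved that for every $\beta<2\alpha$ some ratio $c\ln n$, with $c>0$, is NP-hard. To our knowledge, no ratio better than the $(1\pm o(1))\ln n$ of general Set Cover was known for any $\beta<2\alpha$.

\paragraph{Motivating Questions and Contributions.}
We address two questions.
\begin{itemize}
\item What is the best polynomial-time ratio for a given pair $(\alpha,\beta)$? Is it the ratio of Set Cover?
\item An index is most useful when its degree is far below $n$. On such inputs, must the ratio depend on $n$ at all?
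\end{itemize}
Our answers rest on a constraint that ties the $n$ covering instances together. If the targets of $s$ have small out-degree themselves, then a small number of them can stand in for all the others. A hard instance at one source therefore forces high degrees at other points, and the optimum has to pay for these too.

\subsection{Overview of Results}

\paragraph{The Exact Threshold (Theorem~\ref{thm:main}).}
For $1\le\alpha\le\beta<2\alpha$, put
\begin{equation}\label{eq:gamma}
\gamma=\frac{\alpha(\beta+1)}{\beta-\alpha},\qquad
q=\begin{cases}\beta&\text{for maximum degree,}\\ \max\{1,\beta/2\}&\text{for average degree,}\end{cases}
\end{equation}
with $\gamma=\infty$ if $\beta=\alpha$. Define
\begin{equation}\label{eq:tau}
J=\min\{j\in\mathbb Z_{\ge1}:\beta q^j\ge\gamma\},\qquad \tau=\frac{J}{J+1},
\end{equation}
with $J=\infty$ and $\tau=1$ if there is no such $j$. We give an $(\alpha,\beta)$-bicriteria $(\tau+o(1))\ln n$-approximation in $\Ot(n^2)$ time, and we prove that every constant below $\tau$ is NP-hard.

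This strengthens both halves of \cite[Theorem 2]{KPW26} until they meet. The algorithm beats the Set Cover ratio for exactly those parameters where this is possible (assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$). For maximum degree, that is every $\beta>\alpha$. For example, at $\alpha=1$ the constants are as follows, with breakpoints rounded.
\begin{center}
\begin{tabular}{l|ccccc}
$\beta$&$1$&$\cdots$&$[1.497,1.618)$&$[1.618,1.839)$&$[1.839,2)$\\\hline
maximum degree&$1$&$\cdots$&$3/4$&$2/3$&$1/2$\\
average degree&$1$&$1$&$1$&$1$&$1$
\end{tabular}
\end{center}
When $\alpha+2\le\beta<2\alpha$, both constants are $1/2$.

\paragraph{A Deterministic Algorithm at $\beta=2\alpha$ (Theorem~\ref{thm:det}).}
Where the logarithmic range ends, we obtain ratio $1+\eps$ deterministically in $\Ot(n^2/\eps)$ time. The previous constant ratio in near-quadratic time was $5$. It required $\beta=2\alpha+8+4/\alpha$ and time $\Ot(n^2\log\Delta)$, where $\Delta$ is the aspect ratio~\cite{CZ26a}. This result is a short combination of ideas from~\cite{CZ26a,CZ26b}, and we use it as a subroutine for the next one.

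\paragraph{A Ratio Independent of $n$ (Theorem~\ref{thm:most}).}
The last result has no bicriteria relaxation. Let $K_\alpha$ be the least maximum degree of an $\alpha$-navigable graph, and fix an interval $[\alpha_0,\alpha_1]$ with $\alpha_0>1$. On every metric, and for all $\alpha$ in the interval outside a set of measure $\eta$, our $\Ot(n^2)$-time algorithm has ratio
\[O\big(\ln K_\alpha\cdot\ln(\eta^{-1}\ln K_\alpha)\big).\]
For polylogarithmic $K_\alpha$ and constant $\eta$, this is $O(\log\log n\cdot\log\log\log n)$, compared with $O(\log n)$ in~\cite{KPW26,CDF26a,CZ26b}. At the exceptional values of $\alpha$ the ratio is still $O(\log n)$.

\subsection{Organization of the Paper}
Section~\ref{sec:prelim} collects notation and known tools. Section~\ref{sec:main} proves both sides of the threshold. Section~\ref{sec:det} gives the deterministic algorithm, and Section~\ref{sec:most} gives the ratio independent of $n$. Appendix~\ref{app} proves the tools in the forms that we need.

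\section{Preliminaries}\label{sec:prelim}

\subsection{The Sparsest Navigable Graph Problem}

Throughout, $n=|P|\ge3$, distances are read and compared in constant time, and $\Ot$ hides powers of $\log n$. For $\lambda\ge1$, let $k_\lambda(s)$ be the least number of points that together $\lambda$-cover $P\setminus\{s\}$ from $s$. The point $s$ covers nothing from $s$, so we discard it from any cover. Sources choose their neighbors independently. Hence the optimal maximum out-degree and the optimal number of edges of a $\lambda$-navigable graph are
\[K_\lambda=\max_s k_\lambda(s),\qquad E_\lambda=\sum_s k_\lambda(s).\]
Both are nondecreasing in $\lambda$. Also $K_\lambda\ge2$. Indeed, take a closest pair $x,y$ and a third point $t$, named so that $\sfd(x,t)\le\sfd(y,t)$. Then $x$ must link to $y$, and $y$ does not cover $t$ from $x$.

\begin{definition}[Bicriteria Approximation~\cite{KPW26}]
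An $\alpha$-navigable graph is an \emph{$(\alpha,\beta)$-bicriteria $c$-approximation} for maximum degree if its out-degrees are at most $cK_\beta$. It is one for average degree if it has at most $cE_\beta$ edges. Ordinary approximation is the case $\beta=\alpha$.
\end{definition}

\subsection{Tools from Set Cover}

The three lemmas below are variants of known results, and are proved in Appendix~\ref{app}. The first is a deterministic form of the center selection of Thorup and Zwick~\cite{TZ01}, which Chen and Zhang~\cite{CZ26b} brought to this problem. For a set $A\subseteq P$ of \emph{pivots}, with $\sfd(\emptyset,t)=\infty$, define
\[B_A(t)=\{u:\sfd(u,t)<\sfd(A,t)\},\qquad I_A(u)=\{t:u\in B_A(t)\}.\]
If no pivot $\lambda$-covers $t$ from $s$, then $\sfd(A,t)\ge\sfd(s,t)/\lambda$. For such a target $t$,
\begin{equation}\label{eq:pivot}
u\text{ $\lambda$-covers $t$ from $s$}\quad\Longrightarrow\quad u\in B_A(t)\text{ and }t\in I_A(u).
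\end{equation}

\begin{lemma}\label{lem:pivot}
For $0<a\le2n$, a deterministic $\Ot(n^2)$-time algorithm finds $A\subseteq P$ with $|A|\le a$ such that all the sets $B_A(t)$ and $I_A(u)$ have size $O(n\log^2n/a)$. It also lists these sets and the distances $\sfd(A,t)$.
\end{lemma}

The second lemma is the algorithm of~\cite{CZ26b}, applied to prescribed targets and analyzed in terms of their number. Write $\phi(k,x)=k\ln(1+x/k)$. This function is nondecreasing in each argument, and Jensen's inequality gives $\sum_s\phi(k_s,x_s)\le\phi(\sum_sk_s,\sum_sx_s)$.

\begin{lemma}\label{lem:cover}
Suppose we are given $\lambda\ge1$, an integer $4\le h\le n+4$, and sets $T_s\subseteq P\setminus\{s\}$ for $s\in P$. A randomized $\Ot(hn^2)$-time algorithm finds sets $C_s$ that $\lambda$-cover $T_s$ from $s$. With probability $1-O(n^{-3})$, every $s$ satisfies
\[|C_s|\le\frac{1+\ln h}{\ln(h/2)}\,\phi\big(k_\lambda(s),|T_s|\big)+(\ln h+4)\,k_\lambda(s).\]
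\end{lemma}

The third is the hardness of Set Cover~\cite{Fei98,Mos15,DS14}, with the number of sets made explicit.

\begin{lemma}\label{lem:sc}
For every $\eps\in(0,1)$, it is NP-hard to approximate the minimum size of a set cover within $(1-\eps)\ln N$ on instances with $N$ elements and $m\le N^\eps$ sets.
\end{lemma}

\section{The Approximation Threshold of Sparse Navigability}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix rationals $1\le\alpha\le\beta<2\alpha$ and one of the two objectives, and let $\tau$ be given by~\eqref{eq:tau}.
\begin{itemize}
\item A randomized $\Ot(n^2)$-time algorithm outputs an $\alpha$-navigable graph that, with high probability, is an $(\alpha,\beta)$-bicriteria $(\tau+o(1))\ln n$-approximation.
\item For every constant $0<\rho<\tau$, computing an $(\alpha,\beta)$-bicriteria $(\rho\ln n)$-approximation is NP-hard.
\end{itemize}
\end{theorem}

The algorithm first builds a $\gamma$-navigable graph. It then covers only the out-neighbors of each source in that graph, at parameter $\beta$. Claim~\ref{claim:compose} shows that this suffices, and Lemmas~\ref{lem:growmax} and~\ref{lem:growavg} show that the resulting instances are small. For the lower bound, we put the elements of a Set Cover instance at the leaves of a hierarchy with up to $J$ distance scales. Note that $\gamma>\beta+1$ throughout, because $\beta-\alpha<\alpha$.

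\subsection{Reduction to Small Set Cover Instances}

\begin{claim}\label{claim:compose}
Let $\beta>\alpha$ and let $\gamma$ be as in~\eqref{eq:gamma}. If $v$ $\gamma$-covers $t$ from $s$, and $u$ $\beta$-covers $v$ from $s$, then $u$ $\alpha$-covers $t$ from $s$.
\end{claim}
\begin{proof}
Using $\sfd(s,v)\le\sfd(s,t)+\sfd(v,t)$, we get
\[\sfd(u,t)<\frac{\sfd(s,v)}\beta+\sfd(v,t)\le\frac{\sfd(s,t)}{\beta}+\frac{\beta+1}{\beta}\,\sfd(v,t)
<\Big(\frac1\beta+\frac{\beta-\alpha}{\alpha\beta}\Big)\sfd(s,t)=\frac{\sfd(s,t)}\alpha.\qedhere\]
\end{proof}

Next we bound how fast the optimum can grow with the navigability parameter. For maximum degree we follow the greedy walk, as in~\cite{IX23}.

\begin{lemma}\label{lem:growmax}
Let $\beta\ge1$, let $j\ge1$ be an integer, and let $1\le\lambda\le\beta^{j+1}$. Then
\[K_\lambda\le2K_\beta^{j+1}\qquad\text{and}\qquad K_\lambda\le2n^{j/(j+1)}K_\beta.\]
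\end{lemma}
\begin{proof}
Take a $\beta$-navigable graph of maximum out-degree $K=K_\beta$. Given $s\neq t$, walk from $s$ for $j+1$ steps or until $t$ is reached, each time dividing the distance to $t$ by more than $\beta$. The endpoint $\lambda$-covers $t$ from $s$. For fixed $s$ there are at most $K+\dots+K^{j+1}\le2K^{j+1}$ possible endpoints, which proves the first bound. Since also $K_\lambda\le n$,
\[K_\lambda/K\le2\min\{n/K,K^j\}\le2(n/K)^{j/(j+1)}(K^j)^{1/(j+1)}=2n^{j/(j+1)}.\qedhere\]
\end{proof}

If only the average degree is small, these walks may pass through a few hubs of very high degree. We avoid the hubs by restarting at a low-degree target after each step. A restart may double the distance, which is why $\beta/2$ appears in~\eqref{eq:gamma}.

\begin{lemma}\label{lem:growavg}
Let $\beta>2$, let $j\ge1$ be an integer, and let $1\le\lambda\le\beta(\beta/2)^j$. Then $E_\lambda\le(2^j+1)\,n^{j/(j+1)}E_\beta$.
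\end{lemma}
\begin{proof}
Let $H$ be a $\beta$-navigable graph in which each $t$ has out-degree $k_\beta(t)$, and let $Q=n^{1/(j+1)}$. Call $t$ \emph{light} if $k_\beta(t)\le Q$, and \emph{heavy} otherwise. At most $E_\beta/Q$ points are heavy.

Fix $s$ and put $\rho_i=(2/\beta)^i/\beta$. We construct sets $X_0,\dots,X_j$ with $|X_i|\le k_\beta(s)(Q+1)^i$ such that
\[\sfd(X_i,t)<\rho_i\,\sfd(s,t)\qquad\text{for every light }t\ne s.\]
Let $X_0$ be the out-neighborhood of $s$ in $H$. Given $X_i$, group the light targets by their nearest point of $X_i$, breaking ties arbitrarily. In each nonempty group choose a target $w$ closest to $s$, and put $w$ and its out-neighbors in $H$ into $X_{i+1}$. The size bound holds because $w$ is light. The distance bound is trivial for $w$. Any other $t$ in the group satisfies
\[\sfd(w,t)<\rho_i\,\sfd(s,w)+\rho_i\,\sfd(s,t)\le2\rho_i\,\sfd(s,t).\]
So some out-neighbor of $w$ is at distance less than $2\rho_i\,\sfd(s,t)/\beta=\rho_{i+1}\sfd(s,t)$ from $t$.

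Since $\rho_j\le1/\lambda$, the set $X_j$ and the heavy points together $\lambda$-cover $P\setminus\{s\}$ from $s$. Summing over $s$ gives $E_\lambda\le E_\beta\big((Q+1)^j+n/Q\big)\le(2^j+1)Q^jE_\beta$.
\end{proof}

\subsection{Reduction from Set Cover}\label{sec:hard}

Fix an integer $j$ with $1\le j\le J$. Then $\beta q^{j-1}<\gamma$: for $j=1$ because $\beta<\gamma$, and for $j\ge2$ by the definition of $J$. Choose a rational $\theta>q$ with $\beta\theta^{j-1}<\gamma$, and define the constants
\[r_i=\theta^{i-j}\ \ (1\le i\le j),\qquad r=r_1,\qquad b=\min\{2,\ 1+r+r/\beta\},\qquad D=\alpha b.\]
Thus $0<r=r_1<\dots<r_j=1$. From $r>\beta/\gamma$ we get $r+r/\beta>(\beta+1)/\gamma=\beta/\alpha-1$. Also $2>\beta/\alpha$. Hence $b>\beta/\alpha\ge1$, and so
\begin{equation}\label{eq:D}
D>\beta.
\end{equation}
Consider a Set Cover instance with $N\ge2$ elements, $m$ sets, and optimum $\opt\le m$. Put $R=\lceil N^{1/j}\rceil$.

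\begin{definition}[The Gadget]\label{def:gadget}
Take a tree with leaves at level $0$ and root at level $j$. The root has $mR$ children, and every other internal node has $R$ children. Let $F$ be the set of all nodes except the root. If distinct $x,y\in F$ have their lowest common ancestor at level $i$, set
\[\sfd(x,y)=\begin{cases}r_i&\text{if this ancestor is $x$ or $y$,}\\2r_i&\text{otherwise.}\end{cases}\]
We view $F$ as a forest of $mR$ trees, whose \emph{tops} are at level $j-1$. Nodes of different trees are at distance $2$. Divide the trees into $m$ \emph{blocks} of $R$ trees. Label the $R^j\ge N$ leaves of each block with elements, so that every element occurs in every block.

Let $U$ contain one \emph{set point} for each set, at mutual distance $1$. The gadget is $\Gamma=F\cup U$. Let $s$ be one further point, the \emph{source}. For $u\in U$ and $x\in F$, set $\sfd(s,u)=D$ and
\[\sfd(u,x)=\begin{cases}1&\text{$x$ is a leaf whose label is in the set $u$,}\\ b&\text{$x$ is any other leaf,}\\ 1+r/\beta&\text{$x$ is not a leaf,}\end{cases}
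\qquad
\sfd(s,x)=\begin{cases}D&\text{$x$ is a leaf,}\\ D+r&\text{otherwise.}\end{cases}\]
Note that $|\Gamma|\le3mR^j$.
\end{definition}

\begin{claim}
The function $\sfd$ is a metric on $\Gamma\cup\{s\}$.
\end{claim}
\begin{proof}
All distances between distinct points of $\Gamma$ lie in $[r,2]$. We check each type of triangle.
\begin{itemize}
\item \emph{Three nodes of $F$.} Let their lowest common ancestor be at level $i$, so that no side exceeds $2r_i$. If this ancestor is one of the three, then two sides equal $r_i$. Otherwise two sides equal $2r_i$.
\item \emph{Three points of $\Gamma$, at least two of them in $U$.} All sides lie in $[1,2]$.
\item \emph{A point $u\in U$ and nodes $x,y\in F$.} Both sides at $u$ are at least $1$, so we only need $|\sfd(u,x)-\sfd(u,y)|\le\sfd(x,y)$. For two leaves, the difference is at most $b-1\le2r\le\sfd(x,y)$. For a leaf and a non-leaf it is at most $r$, because $1\le1+r/\beta\le b\le1+r/\beta+r$. For two non-leaves it is $0$.
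\item \emph{The source and two points of $\Gamma$.} The sides at $s$ exceed $1$ and differ by at most $r$.\qedhere
\end{itemize}
\end{proof}

\begin{claim}\label{claim:source}
The set points of an optimal cover $\beta$-cover all of $\Gamma$ from $s$. Conversely, every $C\subseteq\Gamma$ that $\alpha$-covers the leaves from $s$ has $|C|\ge\opt$.
\end{claim}
\begin{proof}
Every leaf and every set point is within distance $1$ of a set point of the cover, and $1<D/\beta$ by~\eqref{eq:D}. Every other node is at distance $1+r/\beta<(D+r)/\beta$ from all set points.

For the converse, suppose that $|C|<\opt\le m$. Then some block contains no point of $C$. Each leaf of this block is at distance less than $D/\alpha=b\le2$ from a point of $C$. That point cannot lie in another tree, so it is the set point of a set containing the leaf's label. Hence $C\cap U$ is a set cover of size less than $\opt$, a contradiction.
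\end{proof}

The hierarchy lets the gadget navigate internally with degree about $mN^{1/j}$.

\begin{claim}\label{claim:local}
Let $\Lambda=(m+j)(R+2)$. There is a $\beta$-navigable graph on $\Gamma$ whose maximum or average out-degree, according to the objective, is at most $\Lambda$.
\end{claim}
\begin{proof}
Link every point to all set points and all tops. Also link each node of $F$ to its own children, and to the children of each of its ancestors in $F$. Omit self-loops. All out-degrees are at most $m+mR+jR$.

For the average-degree objective, also link each node of $F$ to all of its descendants, and each set point to all of $F$. This adds at most $(j+m)|F|$ edges. The degree bound follows in both cases.

Now take distinct $x,y\in\Gamma$ with no edge from $x$ to $y$. Then $y\in F$, and $y$ is neither a top nor an ancestor of $x$. Recall that $\theta>\beta/2$ always, and that $\theta>\beta$ for maximum degree. There are three cases.
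\begin{itemize}
\item \emph{$x\in F$ is not an ancestor of $y$.} Let their lowest common ancestor be at level $i\le j$, and let $z$ be its child above $y$. Then $x$ links to $z$, and $\sfd(z,y)=r_i/\theta<2r_i/\beta=\sfd(x,y)/\beta$.
\item \emph{$x$ is an ancestor of $y$, at level $i$.} This case arises only for maximum degree. The child $z$ of $x$ above $y$ has $\sfd(z,y)=r_i/\theta<r_i/\beta=\sfd(x,y)/\beta$.
\item \emph{$x\in U$.} This case also arises only for maximum degree. The top $z$ above $y$ has $\sfd(z,y)=1/\theta<1/\beta\le\sfd(x,y)/\beta$.\qedhere
\end{itemize}
\end{proof}

As in~\cite{KPW26}, we replicate sources and gadgets until the Set Cover instance dominates the objective.

\begin{lemma}\label{lem:reduction}
Fix $\eps\in(0,1)$. Suppose that $m\le N^\eps$ and that $N$ is large enough. In polynomial time one can construct a metric on $n\le N^{1+1/j+3\eps}$ points, and a number $Z$, with the following properties. Every $\alpha$-navigable graph has cost at least $Z\cdot\opt$, and some $\beta$-navigable graph has cost at most $(1+2\eps)Z\cdot\opt$. Here cost means maximum out-degree or number of edges, according to the objective.
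\end{lemma}
\begin{proof}
Glue $L$ copies of $\Gamma\cup\{s\}$ at $s$, so that points $x,y$ of different copies are at distance $\sfd(x,s)+\sfd(s,y)$. Then replace $s$ by $S=2^\ell$ sources indexed by $\{0,1\}^\ell$. Each source has the same distances to gadget points as $s$ had. Two distinct sources whose longest common prefix has length $i$ are at distance $(2\beta)^{-i}$. The sources form an ultrametric of diameter at most $1$, and all other points are at distance at least $D>1$ from them. So the result is a metric.

A point outside a copy of $\Gamma$ is at distance at least $D$ from the leaves of that copy. It therefore $\alpha$-covers none of them from any source. By Claim~\ref{claim:source}, every source has out-degree at least $L\cdot\opt$ in every $\alpha$-navigable graph.

For the upper bound, let $X$ consist of the set points of an optimal cover in every copy, so that $|X|=L\cdot\opt$. The following graph is $\beta$-navigable.
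\begin{itemize}
\item Each source links to $X$, which $\beta$-covers all gadget points. It also links to the $\ell$ sources that differ from it in one bit. These $\beta$-cover all other sources, since correcting the first differing bit divides the distance by at least $2\beta$.
\item Each gadget point $x$ has the edges of Claim~\ref{claim:local}, which handle its own copy. It links to $X$, which handles any $y$ in another copy because $\sfd(x,y)\ge\sfd(s,y)$. It also links to one source, which handles all sources because $1<D/\beta$.
\end{itemize}
For maximum degree, take $S=1$ and $Z=L=\lceil(\Lambda+1)/\eps\rceil$. Every out-degree is at most $L\cdot\opt+\Lambda+1\le(1+\eps)Z\cdot\opt$.

For average degree, take $L=\lceil\ln^2N\rceil$, let $S$ be the least power of two that is at least $|\Gamma|(\Lambda+1+L)/\eps$, and let $Z=SL$. Then $\ell=O(\ln N)\le\eps L$, and the number of edges is at most
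\[S(L\cdot\opt+\ell)+L|\Gamma|(\Lambda+1+L\cdot\opt)\le(1+2\eps)Z\cdot\opt.\]
In both cases $n=S+L|\Gamma|=O(m^2R^{j+1}\ln^2N)$, which is at most $N^{1+1/j+3\eps}$ for large $N$.
\end{proof}

The two reductions together give the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the algorithm. Let $h=\lceil\ln n\rceil+4$.
\begin{enumerate}
\item If $J=\infty$, let $T_s=P\setminus\{s\}$. Otherwise apply Lemma~\ref{lem:cover} to all targets, with $\lambda=\gamma$ and with $4$ in place of $h$. This gives sets $T_s$ of size $O(\ln n)\,k_\gamma(s)$ that $\gamma$-cover $P\setminus\{s\}$ from $s$.
\item Apply Lemma~\ref{lem:cover} to the sets $T_s$, with $\lambda=\beta$ and parameter $h$. Link each $s$ to the resulting set $C_s$.
\end{enumerate}
The time is $\Ot(n^2)$. The output is $\alpha$-navigable, directly if $J=\infty$ and by Claim~\ref{claim:compose} otherwise.

Let $V$ be $K_\beta$ or $E_\beta$, according to the objective, and correspondingly let $Y$ be $\max_s|T_s|$ or $\sum_s|T_s|$. Then $Y=O(n^\tau\ln n)\,V$. This is trivial if $J=\infty$. Otherwise $\gamma\le\beta q^J$, and the bound follows from Lemma~\ref{lem:growmax} or Lemma~\ref{lem:growavg} with $j=J$. (For average degree, a finite $J$ forces $q=\beta/2>1$.) By Lemma~\ref{lem:cover} and the two properties of $\phi$, the cost of the output is with high probability at most
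\[\frac{1+\ln h}{\ln(h/2)}\,V\ln(1+Y/V)+(\ln h+4)V\le(\tau+o(1))\ln n\cdot V.\]

For the hardness, let $\rho<\tau$. Choose an integer $j\le J$ with $\rho<j/(j+1)$. Then choose $\eps>0$ with
\[(1+2\eps)\,\rho\,(1+1/j+3\eps)<1-\eps.\]
Apply Lemma~\ref{lem:reduction} to an instance from Lemma~\ref{lem:sc}. The cost of any $(\alpha,\beta)$-bicriteria $(\rho\ln n)$-approximation, divided by $Z$, lies between $\opt$ and $(1-\eps)\ln N\cdot\opt$. Computing such a number is NP-hard.
\end{proof}

\begin{remark}
The algorithm's gain cannot be obtained one source at a time. With $j=1$, the metric $\Gamma\cup\{s\}$ has $O(mN)$ points and satisfies $k_\alpha(s)=k_\beta(s)=\opt$. So for every $\beta<2\alpha$ and $\rho<1$, it is NP-hard to find an $\alpha$-navigable graph in which each $s$ has out-degree at most $\rho\ln n\cdot k_\beta(s)$.
\end{remark}

\section{A Deterministic Algorithm at $\beta=2\alpha$}\label{sec:det}

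\begin{theorem}\label{thm:det}
Given any $\alpha\ge1$ and $\eps\in(0,1]$, a deterministic algorithm builds an $\alpha$-navigable graph in which every $s$ has out-degree at most $(1+\eps)k_{2\alpha}(s)$. It runs in time $\Ot(n^2/\eps)$, independently of $\alpha$.
\end{theorem}

We run the pruning rule of DiskANN after linking to a few shared pivots. The packing argument in the proof is from~\cite[Section 1.2]{CZ26a}.

\begin{proof}
For each power of two $\kappa\le2n$, compute pivots $A_\kappa$ by Lemma~\ref{lem:pivot} with $a=\eps\kappa/2$. For each source $s$, try the guesses $\kappa=1,2,4,\ldots$ in turn, starting afresh each time.
\begin{enumerate}
\item Mark the targets that $A_\kappa$ $\alpha$-covers from $s$.
\item Scan the targets in nondecreasing order of distance from $s$. On meeting an unmarked target $u$, select it, and mark the targets in $I_{A_\kappa}(u)$ that it $\alpha$-covers from $s$.
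\item Abandon the guess as soon as more than $\kappa$ targets have been selected. If the scan finishes, link $s$ to $A_\kappa$ and to the selected targets, and stop.
\end{enumerate}
By~\eqref{eq:pivot}, the marked targets are exactly those covered so far. Hence the output is $\alpha$-navigable. A guess takes time $\Ot(n)+(\kappa+1)\cdot\Ot(n/(\eps\kappa))=\Ot(n/\eps)$.

Suppose that $u$ is selected before $v$, and that one point $2\alpha$-covers both from $s$. Then
\[\sfd(u,v)<\frac{\sfd(s,u)+\sfd(s,v)}{2\alpha}\le\frac{\sfd(s,v)}\alpha,\]
so $v$ would have been marked. Thus every guess selects at most $k=k_{2\alpha}(s)$ targets. The successful guess therefore has $\kappa<2k$, and the out-degree is at most $k+\eps\kappa/2\le(1+\eps)k$.
\end{proof}

\section{An Approximation Ratio Independent of $n$}\label{sec:most}

In this section, the output and the optimum have the same navigability parameter.

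\begin{theorem}\label{thm:most}
Fix constants $1<\alpha_0<\alpha_1$. There is a randomized $\Ot(n^2)$-time algorithm that takes a metric and $\alpha\in[\alpha_0,\alpha_1]$, and outputs an $\alpha$-navigable graph with the following guarantees.
\begin{itemize}
\item For every metric and every $\eta\in(0,1/4]$, there is a set of Lebesgue measure at most $\eta$ such that, for each $\alpha$ outside it, the maximum out-degree is with high probability
\[O\big(\ln K_\alpha\cdot\ln(\eta^{-1}\ln K_\alpha)\big)\cdot K_\alpha.\]
\item For every $\alpha$, the maximum out-degree is with high probability $O(\ln n)\cdot K_\alpha$.
\end{itemize}
The implied constants depend only on $\alpha_0$ and $\alpha_1$.
\end{theorem}

We first show that a slack of $\delta$ costs only a factor $\ln(1/\delta)$ in the ratio. An averaging argument then shows that, for most $\alpha$, a slack of about $1/\ln K_\alpha$ changes the optimum by only a constant factor.

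\begin{lemma}\label{lem:slack}
Let $\alpha\in[\alpha_0,\alpha_1]$, $\delta\in(0,1/2]$ and $\beta=\alpha+\delta$. In $\Ot(n^2)$ time one can build an $\alpha$-navigable graph whose maximum out-degree is, with high probability, $O(K_\beta\ln K_\beta\cdot\ln(1/\delta))$.
\end{lemma}
\begin{proof}
Here $\gamma=\alpha(\beta+1)/\delta=O(1/\delta)$. Apply Theorem~\ref{thm:det} with parameter $\gamma$ and $\eps=1$. It gives sets $T_s$ of size at most $2K_{2\gamma}$ that $\gamma$-cover $P\setminus\{s\}$ from $s$. Since $\beta\ge\alpha_0>1$, we have $2\gamma\le\beta^{j+1}$ for some integer $1\le j=O(\ln(1/\delta))$. Lemma~\ref{lem:growmax} then gives $|T_s|\le4K_\beta^{j+1}$.

Now $\beta$-cover each $T_s$ using Lemma~\ref{lem:cover} with $h=4$. The covers have size $O(jK_\beta\ln K_\beta)$. They form an $\alpha$-navigable graph by Claim~\ref{claim:compose}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:most}]
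Run Lemma~\ref{lem:slack} for every power of two $\delta\in[1/n,1/2]$. Also run Lemma~\ref{lem:cover} on all targets with $\lambda=\alpha$ and $h=4$. Return the graph of least maximum out-degree. The time is $\Ot(n^2)$, and the last run gives the second guarantee.

For the first guarantee, let $f(\lambda)=\ln K_\lambda$. This function is nondecreasing and at least $\ln2$. By Lemma~\ref{lem:growmax}, we have $f(\alpha_1+1)\le Cf(\alpha_0)$ for a constant $C\ge1$ that depends only on $\alpha_0$ and $\alpha_1$. Let $\delta$ be the largest power of two not exceeding $\eta/(Cf(\alpha_0))$. Then $\delta\le1/2$, and
\[\int_{\alpha_0}^{\alpha_1}\big(f(\alpha+\delta)-f(\alpha)\big)\,d\alpha
=\int_{\alpha_1}^{\alpha_1+\delta}f-\int_{\alpha_0}^{\alpha_0+\delta}f\le\delta f(\alpha_1+1)\le\eta.\]
The integrand on the left is nonnegative, so it exceeds $1$ only on a set of measure at most $\eta$. Outside this set, $K_{\alpha+\delta}\le eK_\alpha$.

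Also $1/\delta\le2C\eta^{-1}\ln K_\alpha$ and $\eta^{-1}\ln K_\alpha\ge4\ln2>e$. Hence $\ln(1/\delta)=O(\ln(\eta^{-1}\ln K_\alpha))$. If $\delta\ge1/n$, the run with this $\delta$ gives the stated bound. If $\delta<1/n$, then $\ln n\le\ln(1/\delta)$, and the second guarantee implies the first.
\end{proof}

\begin{remark}
The factor $\ln K_\alpha$ cannot be avoided by a good choice of parameter. In Lemma~\ref{lem:reduction}, we have $Z\cdot\opt\le K_\lambda\le(1+2\eps)Z\cdot\opt$ for all $\lambda\in[\alpha,\beta]$ at once. So these instances are hard to approximate within $\Omega(\ln n)$, and hence within $\Omega(\ln K_\lambda)$, throughout that interval. We do not know whether the remaining doubly logarithmic factor is necessary.
\end{remark}

\appendix
\section{Missing Proofs from Section~\ref{sec:prelim}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:pivot}]
Let $g=a/(c\log^2n)$ for a large constant $c$. If $g<1$, take $A=\emptyset$. Otherwise start with $A=\emptyset$ and $W=P$, and repeat the following round until $W$ is empty.

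For each $t\in P$, list the $\lceil|W|/g\rceil$ points of $W$ nearest to $t$. Hit all $n$ lists greedily, and add the chosen points to $A$. Some point of $W$ always lies in at least a $1/g$ fraction of the remaining lists. So this adds at most $g\ln n+1$ points, and it takes $\Ot(n^2)$ time. Now $|B_A(t)\cap W|<|W|/g$ for every $t$, and hence $\sum_{u\in W}|I_A(u)|<n|W|/g$. Keep in $W$ only the points $u$ with $|I_A(u)|>2n/g$. Fewer than half of the points remain.

There are $O(\log n)$ rounds, so $|A|=O(g\log^2n)\le a$. The sets $B_A(t)$ and $I_A(u)$ only shrink as $A$ grows. Thus $|B_A(t)|<n/g$ from the first round on, and $|I_A(u)|\le2n/g$ at the end.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Following~\cite{CZ26b}, we combine pivots with element sampling~\cite{DIMV14}. For each power of two $\kappa\le2n$, compute pivots $A_\kappa$ by Lemma~\ref{lem:pivot} with $a=\kappa$. Fix $s$, write $k=k_\lambda(s)$, and try the guesses $\kappa=1,2,4,\ldots$ in turn.

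A guess starts with $C=A_\kappa$ and maintains the set $W$ of targets in $T_s$ that $C$ does not cover. Put $g=\lceil\kappa\ln h\rceil$ and $M=\lceil4h(2g+5)\ln n\rceil$. While $W\neq\emptyset$, run the following phase, at most $\lfloor\log_2n\rfloor+1$ times.
\begin{enumerate}
\item Draw $M$ independent uniform samples from $W$.
\item Run the greedy Set Cover algorithm on the samples, counted with multiplicity, until at most $M/h$ are uncovered. Abandon the guess if this needs more than $g$ points.
\item Add the chosen points to $C$ and update $W$.
\end{enumerate}
Return $C$ from the first guess that empties $W$. If no guess does, return $T_s$. The output is always a valid cover.

By~\eqref{eq:pivot}, the sampled instance can be read from the sets $B_{A_\kappa}(t)$, and $W$ can be updated from the sets $I_{A_\kappa}(u)$. A phase therefore takes time $\Ot(n+(M+g)n/\kappa)=\Ot(hn)$. There are $O(n\log^2n)$ phases over all sources and guesses.

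Consider a set of at most $g$ points that leaves more than a $2/h$ fraction of $W$ uncovered. By a Chernoff bound, it leaves at most $M/h$ samples uncovered with probability at most $e^{-M/(4h)}\le n^{-2g-5}$. There are at most $n^{2g}$ such sets. So with probability $1-O(n^{-3})$, every completed phase of every source divides $|W|$ by at least $h/2\ge2$. Assume that this happens.

The samples can be covered by $k$ points, so step~2 needs at most $\lceil k\ln h\rceil\le k(1+\ln h)$ points, whatever the guess. Hence every guess $\kappa\ge k$ succeeds, and the returned guess has fewer than $2k$ pivots. Within that guess, at most $1+\ln(1+|T_s|/k)/\ln(h/2)$ phases begin with $|W|>k$. The later phases add at most $k$ points in total, because each chosen point covers a new target. Adding the three contributions gives the bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sc}]
We follow the reduction of Feige and Moshkovitz~\cite{Fei98,Mos15}. A Label Cover instance is a bipartite graph $(A,B,E)$ with an alphabet $\Sigma$ and maps $\pi_e:\Sigma\to\Sigma$. A labeling $\sigma$ satisfies $e=(a,b)$ if $\pi_e(\sigma_a)=\sigma_b$. The value is the largest fraction of edges that a labeling satisfies. We use two published results.
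\begin{itemize}
\item For every constant $c$, it is NP-hard to distinguish value $1$ from value at most $(\log z)^{-c}$, on instances of size $z$ with $|\Sigma|\le z$~\cite{DS14}. We take $c=3$ and view $\Sigma$ as a subset of $[z]$.
\item For fixed $p\ge2$ and $\ell=O(\log z)$, one can construct in polynomial time an \emph{anti-universal} family $\Omega$ of at most $(\frac p{p-1})^\ell\ell^{O(\log\ell)}\log z$ functions $[z]\to[p]$~\cite{NSS95}. This means that for any $\ell$ or fewer distinct arguments, with one forbidden value each, some $\omega\in\Omega$ avoids all the forbidden values.
\end{itemize}
Choose integer constants $p$, and then $C$, so large that $(1-1/p)^2\frac{C}{C+2p+1}>1-\eps$ and $\eps C\ge2$. Let $\ell=(p-1)\lceil C\ln z\rceil$. Since $(\frac p{p-1})^{p-1}\le e$, we have $|\Omega|\le z^{C+1}$ for large $z$.

A \emph{group} is a tuple $G=(e_1,f_1,\dots,e_p,f_p)$ of edges, in which $e_1,\dots,e_p$ share their endpoint in $B$, and each $f_i$ shares its endpoint in $A$ with $e_i$. The elements are the pairs $(G,\omega)$ with $\omega\in\Omega$. Duplicate elements until there are exactly $N=z^{C+2p+1}$. For each $f\in E$ and $\sigma\in\Sigma$ there is a set $S_{f,\sigma}$. It contains $(G,\omega)$ if, for some $i$, we have $f_i=f$ and $\omega(\pi_{e_i}(\sigma))=i$. There are $m\le z^2\le N^\eps$ sets.

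Suppose that a labeling $\sigma$ satisfies every edge. For each $f\in E$ with endpoint $a\in A$, take the set $S_{f,\sigma_a}$. If $G$ has common endpoint $b\in B$, then $(G,\omega)$ is covered at position $i=\omega(\sigma_b)$. So $|E|$ sets suffice. In particular, if some element lies in no set, we can reject the Label Cover instance directly.

Conversely, suppose that a cover has at most $(1-1/p)(\ell/p)|E|$ sets. Let $L_f$ consist of the labels $\sigma$ for which $S_{f,\sigma}$ is in the cover. Draw a group as follows. Choose $b\in B$ with probability proportional to its degree. Then, independently for each $i$, choose a uniform edge $e_i$ at $b$, and a uniform edge $f_i$ at the other endpoint of $e_i$.

Each $f_i$ is uniform on $E$. By Markov's inequality, $\sum_i|L_{f_i}|\le\ell$ with probability at least $1/p$. In that event, two of the sets $\pi_{e_i}(L_{f_i})$ intersect. Otherwise, we could forbid the value $i$ on $\pi_{e_i}(L_{f_i})$ for each $i$, and obtain an uncovered element $(G,\omega)$.

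Independently draw $\sigma_i$ uniformly from $L_{f_i}$, using a fixed label if the list is empty, and put $y_i=\pi_{e_i}(\sigma_i)$. Two of the $y_i$ coincide with probability at least $1/(p\ell^2)$. Given $b$, the $y_i$ are independent and identically distributed. Hence $\Pr[y_1=y_2]\ge1/(p^3\ell^2)$.

Now label each $a\in A$ by drawing a uniform edge $f$ at $a$ and then a label from $L_f$ as above. Label each $b\in B$ by an independent draw from the distribution of $y_2$ given $b$. The expected fraction of satisfied edges is $\Pr[y_1=y_2]=\Omega(1/\log^2z)$, which exceeds $(\log z)^{-3}$ for large $z$.

It is therefore NP-hard to approximate the minimum cover within
\[(1-1/p)\,\ell/p\ge(1-1/p)^2C\ln z>(1-\eps)\ln N.\qedhere\]
\end{proof}

\end{document}
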